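# One-dimensional MERA optimization at fixed bond dimension has quasi-polynomial complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to minimize the energy of a nearest-neighbor chain of $L$ sites over the multiscale entanglement renormalization ansatz (MERA) with a fixed bond dimension $\chi$. Matrix product states (MPS), tree tensor network states (TTNS), and MERA are all free of barren plateaus, and the first two can be optimized globally in polynomial time. We show that MERA can be optimized globally in time $L^{O(\log L)}$. For every $\chi$ above a universal constant, the problem is complete for $\mathsf{NSC}^2$, the class of nondeterministic polynomial-time computations with $O(\log^2 L)$ bits of memory. Under the exponential time hypothesis, the exponent $\log L$ is therefore optimal. Hardness persists for frustration-free chains whose ground states are exactly MERA and whose gap is inverse polynomial. The proof rests on an exact renormalization step that lowers the site dimension of a chain and changes its gap by at most a constant factor. The same step yields nearest-neighbor chains whose unique ground state is a MERA of constant bond dimension with logarithmic entanglement.

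## I. Introduction

A variational groundstate algorithm is efficient if three conditions hold: (a) The ansatz contains a good approximation of the ground state. (b) Energies and gradients can be resolved at polynomial cost. (c) A good minimum is reached after polynomially many steps. Miao and Barthel [1,2] established (b) for isometric tensor network states (TNS) and extensive Hamiltonians by proving that there are no barren plateaus. Their result supports the proposal to optimize MERA [3,4] on small quantum computers [5]. It leaves open whether (c) can be achieved, by gradient descent or by any other method.

For MPS, the answer is known. Schuch and Cirac [6] and Aharonov, Arad, and Irani [7] found the optimal MPS of fixed bond dimension in polynomial time. The problem becomes NP-hard when the bond dimension grows polynomially [8], and the unrestricted one-dimensional (1D) groundstate problem is QMA-complete [9]. Other hardness results concern partial optimizations of an MPS [10] or specially designed circuits [11]. Recent work studies the local minima of MPS and tree networks [12,13].

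None of this settles the case of MERA. A 1D MERA of fixed bond dimension is an MPS of polynomial bond dimension, for which the algorithms of Refs. [6,7] take exponential time. To our knowledge, neither a subexponential algorithm nor a superpolynomial lower bound was known.

In this work, we determine the complexity of MERA optimization for Hamiltonians
$$\hat H=\sum_{y=1}^{L-1}\hat h_y\quad\text{with}\quad\|\hat h_y\|\le 1,\tag{1}$$
where $\hat h_y$ acts on *bond* $y$, i.e., on sites $y$ and $y+1$.

The argument runs as follows. The two halves of a MERA communicate through $O(\log L)$ tensors, each of which matters to $O(\log L)$ digits. This gives the algorithm. For the converse, we need a chain with fixed site dimension that uses all of these $\log^2L$ bits. We construct a step that replaces a frustration-free chain by a longer chain with one qubit fewer per site. Their ground spaces are related by a constant number of MERA layers. The freed qubits form a new *track*, a twisted ferromagnet whose spin direction transmits $\log L$ bits. After $O(\log L)$ steps, there are $O(\log L)$ tracks, while the length and the inverse gap are still polynomial.

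Several ingredients have precedents. We use history states [14] in which a block of qudits travels along a line, as in Ref. [9]. Rudolph, Gharibian, and Nagaj [15] embed the kernel of one chain into that of another, lowering the dimension of every second site at the expense of the others. Iterated self-simulation goes back to Gács and to fixed-point tilings [16], and was recently used for quantum cellular automata [17]. Comparing strings by rotating a qubit is due to Ambainis and Watrous [18].

We obtain three results: (i) MERA can be optimized globally in quasi-polynomial time. (ii) At large constant $\chi$, the problem is $\mathsf{NSC}^2$-complete, so that conditions (a) and (b) do not imply (c) under standard assumptions. (iii) A MERA with constant $\chi$ and logarithmic entanglement can be the exact and unique ground state of a nearest-neighbor Hamiltonian.

## II. The MERA groundstate problem

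We consider binary MERA with open boundaries and $T\ge1$ layers. As in the numerical tests of Ref. [1], physical and renormalized sites both have dimension $\chi$. The preparation starts from $L/2^T$ sites in the state $|0\rangle$. Each layer maps $n$ sites to $2n$ sites. It first applies isometries $\hat V_j:\mathbb C^\chi\to\mathbb C^\chi\otimes\mathbb C^\chi$ from site $j$ to sites $(2j-1,2j)$, and then unitary disentanglers $\hat U_j$ on sites $(2j,2j+1)$. All tensors vary independently. TTNS are the case $\hat U_j=\mathbb 1$.

Let $E_\chi$ be the minimal energy over these states. In the problem $\mathrm{MERA}_\chi$, we are given $T$, the terms $\hat h_y$, and a number $\alpha$, all to $O(\log L)$ digits. We must decide whether $E_\chi\le\alpha$ or $E_\chi\ge\alpha+1$.

The class $\mathsf{NSC}^2$ consists of the languages accepted by nondeterministic machines that run in polynomial time and use $O(\log^2m)$ work space on inputs of length $m$; see Ref. [19]. The exponential time hypothesis (ETH) [20] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

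**Theorem 1.** *For $0<\varepsilon\le1/2$, a classical algorithm finds a MERA with energy at most $E_\chi+\varepsilon L$ in $L\,(\chi T/\varepsilon)^{O(\chi^4T)}$ operations. For fixed $\chi$, the problem $\mathrm{MERA}_\chi$ is in $\mathsf{NSC}^2$ and can be solved in time $L^{O(\log L)}$.*

**Theorem 2.** *There are constants $\chi_0$ and $a$ such that the following holds for all $\chi\ge\chi_0$ and $0<\delta<1$. Every language in $\mathsf{NSC}^2$ has a logarithmic-space reduction to Hamiltonians (1), with terms $\hat h_y\ge0$ from a fixed finite set, such that:*

*(a) For yes-instances, the groundstate energy is zero and the gap is at least $L^{-a}$. The ground space is spanned by MERA with bond dimension $\chi$ and $T=\log_2L$.*

*(b) For no-instances, every state has energy at least $L^{1-\delta}$.*

*In particular, $\mathrm{MERA}_\chi$ is $\mathsf{NSC}^2$-complete.*

**Corollary.** *For $\chi\ge\chi_0$, ETH excludes algorithms for $\mathrm{MERA}_\chi$ with running time $L^{o(\log L)}$. A quantum algorithm with this running time would solve 3-SAT in quantum time $2^{o(\nu)}$.*

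*Proof.* Pad a formula with $\nu$ variables to length $2^{\lceil\sqrt\nu\rceil}$. The padded problem is in $\mathsf{NSC}^2$, because a machine can guess and store an assignment. Theorem 2 gives $L=2^{O(\sqrt\nu)}$, and $L^{o(\log L)}=2^{o(\nu)}$. ∎

Statement (b) concerns all quantum states. The lower bound hence applies to any ansatz whose energy can be estimated efficiently, and it applies to the energy density at accuracy $L^{-\delta}/3$.

## III. Global optimization of TTNS and MERA

Let us first see why TTNS are easy, by adapting the dynamic program of Refs. [6,7]. Assign to each edge $v$ of the tree its density operator $\hat\rho_v$ and two channels $\Lambda^{\rm L}_v$ and $\Lambda^{\rm R}_v$. These map the edge to the leftmost and rightmost physical sites below it. At a tensor $\hat V$ with input $v$ and outputs $v',v''$, the operators $\hat\rho_{v'}$ and $\hat\rho_{v''}$ are partial traces of $\hat V\hat\rho_v\hat V^\dagger$. Likewise, $\Lambda_v^{\rm L}$ and $\Lambda_v^{\rm R}$ follow from $\hat V$, $\Lambda^{\rm L}_{v'}$, and $\Lambda^{\rm R}_{v''}$. The bond between the two subtrees has energy
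$$\operatorname{Tr}\big[\hat h\,(\Lambda^{\rm R}_{v'}\otimes\Lambda^{\rm L}_{v''})(\hat V\hat\rho_v\hat V^\dagger)\big].$$

We take all these objects from $\eta$-nets and impose the relations up to errors $O(\eta)$. Channels are contractive, so each bond energy has an error $O(T\eta)$. Dynamic programming on the tree, with the roots joined into a chain, then takes time $\operatorname{poly}(L/\varepsilon)$ at fixed $\chi$.

With disentanglers, neighboring branches share tensors in every layer, and we keep track of all of them.

*Proof of Theorem 1.* The expectation value of $\hat h_y$ depends only on the tensors in its causal cone. Three adjacent sites meet at most two disentanglers, and the at most four sites involved stem from at most three isometries. So the cone contains at most $5T$ tensors. Moreover, the physical sites below a given tensor form an interval. Hence, so do the bonds whose cone contains that tensor.

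Consider matrices $\tilde V$ whose real and imaginary parts lie on a dyadic grid with spacing between $\eta/(4\chi^2)$ and $\eta/(2\chi^2)$, and which obey $\|\tilde V^\dagger\tilde V-\mathbb 1\|\le3\eta$. There are $(\chi/\eta)^{O(\chi^4)}$ of them. Every isometry or disentangler is within $\eta$ of such a matrix, and every such matrix is within $3\eta$ of its polar factor.

Let $e_y=\langle0|\hat X_y^\dagger\hat h_y\hat X_y|0\rangle$, where $\hat X_y$ is the product of the matrices in cone $y$. For exact isometries, $e_y$ is the bond energy. Changing every matrix by at most $3\eta$ changes $e_y$ by $O(T\eta)$. With $\eta$ a small multiple of $\varepsilon/T$, it thus suffices to minimize $\sum_ye_y$ over grid matrices and to output their polar factors.

Form a layered graph whose vertices in layer $y$ are the assignments of grid matrices to cone $y$. Give each the weight $e_y$, and join assignments in consecutive layers if they agree on the shared tensors. By the interval property, paths through the graph correspond exactly to assignments for the whole MERA. A shortest-path search has the stated cost.

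For $\mathrm{MERA}_\chi$, take $\varepsilon=1/(4L)$. A nondeterministic machine guesses the path and stores only the current assignment and the running sum. It evaluates $e_y$ exactly by passing a three-site operator down through the layers. This takes $O(T\log L)=O(\log^2L)$ bits. ∎

## IV. Conveyors

We call an operator on qubits *exact* if its matrix elements lie in the ring $\mathbb Z[1/\sqrt2,\mathrm i]$. Giles and Selinger [21] proved that every exact unitary equals a circuit of Hadamard gates $\hat g_H$, gates $\hat g_T=\operatorname{diag}(1,e^{\mathrm i\pi/4})$, and CNOT gates. The circuit uses one ancilla qubit that starts and ends in $|0\rangle$.

A *conveyor* moves a block of $r$ cells along a line and tests constraints on the way. Its site dimension does not depend on $r$.

**Lemma 1.** *Let $p\ge2$ and $p'\ge2+26p+8p^2$ be powers of two. Let $\mathcal P$ be a finite list of exact projectors on $r\ge2$ cells of dimension $p$. Let $\ell\ge2r$ be a multiple of $r$, arbitrary if $\mathcal P$ is empty and sufficiently large otherwise. Then there are an isometry $\hat W:(\mathbb C^p)^{\otimes r}\to(\mathbb C^{p'})^{\otimes\ell}$, an integer $M$, and Hamiltonians $\hat G,\hat C$ with the following properties.*

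*(a) $\hat G$ and $\hat C$ are sums of exact nearest-neighbor projectors from a finite set that depends only on $p$ and $p'$.*

*(b) $\ker\hat G=\operatorname{im}\hat W$ and $\hat W^\dagger\hat C\hat W=M^{-1}\sum_{\hat P\in\mathcal P}\hat P$.*

*(c) For $1\le u\le r$, there is an exact isometry $\hat J_{\rm L}$ from the first $u$ cells to the first $u$ sites such that $\hat W^\dagger\hat J_{\rm L}\hat O\hat J_{\rm L}^\dagger\hat W=\hat O/M$ for all operators $\hat O$ on these cells. There is an analogous $\hat J_{\rm R}$ for the last $u$ cells and sites. Both depend only on $p,p',u$.*

*Proof.* The site space is the direct sum of one space for each of the following symbols and an unused remainder.

| Symbols | Content | Space per symbol |
|---|---|---|
| $\triangleleft,\ \triangleright$ | empty site left or right of the block | $\mathbb C$ |
| $\circ,\ \bullet$ | cell left or right of the head | $\mathbb C^p$ |
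| $\mathsf S,\ \mathsf E,\ \mathsf B$ | cell and head | $\mathbb C^p\otimes\mathbb C^8$ |
| $\mathsf F$ | cell, head, and carried cell | $\mathbb C^p\otimes\mathbb C^p\otimes\mathbb C^8$ |

The three qubits of the head are called flag, output, and ancilla. The head moves by the rules
$$\begin{aligned}
&1.\ \ \mathsf S\,{\bullet}\to{\triangleleft}\,\mathsf F, &&2.\ \ \mathsf F\,{\bullet}\to{\circ}\,\mathsf F, &&3.\ \ \mathsf F\,{\triangleright}\to{\circ}\,\mathsf E,\\
&4.\ \ \mathsf E\,{\triangleright}\to\mathsf B\,{\triangleright}, &&5.\ \ {\circ}\,\mathsf B\to\mathsf B\,{\bullet}, &&6.\ \ {\triangleleft}\,\mathsf B\to{\triangleleft}\,\mathsf S.
\end{aligned}\tag{2}$$
Rule 1 lifts the leftmost cell, rule 2 carries it to the right, and rule 3 drops it on the first empty site. Rules 4–6 return the head. All other cells stay in place.

When rule 1 acts on bond $y$, it also applies a gate $\hat g_y$ to the output, the ancilla, and the lifted cell. This gate is the identity, $\hat g_H$, $\hat g_T$, CNOT, or SWAP on some of their qubits. When rule 3 acts on bond $r$, and only there, it flips the flag.

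Each rule on each bond thus defines a unitary $\hat f$ from the space of its left-hand side to the orthogonal space of its right-hand side. Extending $\hat f$ by zero, we include in $\hat G$ the exact projector
$$\tfrac12\big(\hat f^\dagger\hat f+\hat f\hat f^\dagger-\hat f-\hat f^\dagger\big).\tag{3}$$
We also add projectors that penalize the following:

1. any adjacent pair other than $\triangleleft\triangleleft$, $\triangleleft\circ$, $\circ\circ$, $\bullet\bullet$, $\bullet\triangleright$, $\triangleright\triangleright$, $\triangleleft\mathsf S$, $\mathsf S\bullet$, $\triangleleft\mathsf F$, $\circ\mathsf F$, $\mathsf F\bullet$, $\mathsf F\triangleright$, $\circ\mathsf E$, $\mathsf E\triangleright$, $\triangleleft\mathsf B$, $\circ\mathsf B$, $\mathsf B\bullet$, $\mathsf B\triangleright$;
2. a first symbol other than $\triangleleft$ or $\mathsf S$, and a last symbol other than $\triangleright$ or $\mathsf E$;
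3. $\mathsf S$ on site 1 with a head state other than $|000\rangle$;
4. $\mathsf E$ on any site with flag 0.

Here and below, single-site terms are assigned to an adjacent bond.

*The kernel.* Call a symbol string *legal* if it avoids penalties 1 and 2. It then consists of symbols $\triangleleft$, then symbols $\circ$, then exactly one head, then symbols $\bullet$, and then symbols $\triangleright$, where some of these groups may be empty. A vector in $\ker\hat G$ is supported on legal strings. By Eq. (3), its components on two strings related by a rule are related by $\hat f$.

Let $r'$ be the number of cells in a legal string. It is conserved by the rules. If $r'=1$, the string contains $\triangleleft\mathsf B\triangleright$. Rule 6 then leads to an illegal string, so this component vanishes.

Let $r'\ge2$. Comparing Eq. (2) with the list of pairs shows that each rule, applied forward or backward, preserves legality. Exactly one rule applies forward, unless $\mathsf E$ is on site $\ell$. Exactly one applies backward, unless $\mathsf S$ is on site 1. Each full round of the head shifts the block by one site, so there are no cycles. The legal strings with $r'$ cells therefore form a single path, starting from $\mathsf S\,{\bullet}^{r'-1}{\triangleright}^{\ell-r'}$.

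Penalty 3 forces the flag to be 0 at the start of this path. The first $\mathsf E$ is created on bond $r'$. For $r'\ne r$, its flag is still 0, and penalty 4 makes all components on the path vanish. For $r'=r$, the flag is flipped at this step and stays 1, because later drops occur further to the right.

Hence, $\ker\hat G$ consists exactly of the uniform superpositions along the path with $r'=r$, for an arbitrary initial state $|\psi\rangle$ of the cells. We call this superposition $\hat W|\psi\rangle$ and the number of strings on the path $M$.

*The tests.* There are $\ell-r$ rounds, and they lift the cells in cyclic order. The gates $\hat g_y$ can thus realize any circuit on the cells, output, and ancilla in finitely many rounds. For a CNOT between two cells, swap one qubit into the head, apply the gate when the other cell is lifted, and swap back later.

For each $\hat P\in\mathcal P$ in turn, we run a circuit for the exact unitary $(\mathbb 1-\hat P)\otimes\mathbb 1+\hat P\otimes\hat\sigma^x$ on the cells and the output. If the next round starts on site $y$, we add to $\hat C$ the projector onto "$\mathsf S$ on site $y$ with output 1". We then run the circuit again, which undoes it. All remaining gates are identities. Exactly one string on the path has $\mathsf S$ on site $y$, so this projector contributes $\hat P/M$. This proves (a) and (b).

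*The ends.* Only the first string has $\mathsf S$ on site 1. Let $\hat J_{\rm L}$ write $u$ cells into the pattern $\mathsf S\,{\bullet}^{u-1}$ with head state $|000\rangle$. Only the last string has $\mathsf E$ on site $\ell$. In that string, the cells are in their original order because $r$ divides $\ell$, and all circuits have been undone. Let $\hat J_{\rm R}$ write $u$ cells into ${\circ}^{u-1}\mathsf E$ with head state $|100\rangle$. This proves (c). ∎

## V. An exact renormalization step

For $\hat H\ge0$, let $\Delta(\hat H)$ be the smallest nonzero eigenvalue. It is the gap if the kernel is nontrivial and the groundstate energy otherwise. We will iterate the construction $O(\log L)$ times, so each step may reduce $\Delta$ only by a factor that is independent of the chain length.

Divide a chain of cells into consecutive blocks $j$, and let
$$\hat H=\sum_j\Big(\sum_{\hat P\in\mathcal P_j}\hat P+\sum_{\hat Q\in\mathcal Q_j}\hat Q\Big).$$
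The exact projectors $\hat P$ act within block $j$. The exact projectors $\hat Q$ act on the last $u$ cells of block $j$ and the first $u$ cells of block $j+1$. Replace each block by its conveyor, and set $\hat W=\bigotimes_j\hat W_j$ and
$$\hat H'=\sum_j(\hat G_j+\hat B_j),\qquad
\hat B_j=\hat C_j+\sum_{\hat Q\in\mathcal Q_j}(\hat J_{\rm R}\otimes\hat J_{\rm L})\,\hat Q\,(\hat J_{\rm R}\otimes\hat J_{\rm L})^\dagger.\tag{4}$$

**Lemma 2.** *Suppose that the conveyors and the lists $\mathcal Q_j$ come from a fixed finite collection. Then there is a $c>0$, independent of the number of blocks, such that*
$$\ker\hat H'=\hat W\ker\hat H\quad\text{and}\quad\Delta(\hat H')\ge c\min\{\Delta(\hat H),1\}.\tag{5}$$

*Proof.* Let $\hat R_j=\hat W_j\hat W_j^\dagger$, with $\hat R_j=\mathbb 1$ beyond the last block. By finiteness and Lemma 1, there are constants $\gamma,\mu>0$ and $0<\kappa\le1$ with
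$$\hat G_j\ge\gamma(\mathbb 1-\hat R_j),\qquad\|\hat B_j\|\le\mu,\qquad\kappa\hat H\le\hat W^\dagger\hat H'\hat W\le\hat H.$$
The last inequality gives $\hat W\ker\hat H\subset\ker\hat H'$.

For a projector $\hat R$ and a vector $\phi$, the triangle inequality gives $\|\hat B_j^{1/2}\hat R\phi\|^2\le2\|\hat B_j^{1/2}\phi\|^2+2\mu\|(\mathbb 1-\hat R)\phi\|^2$. Apply this with $\hat R=\hat R_j\hat R_{j+1}$, use $\mathbb 1-\hat R\le(\mathbb 1-\hat R_j)+(\mathbb 1-\hat R_{j+1})$, and sum over $j$. We obtain
$$\hat D:=\sum_j\big[\hat R_j\hat R_{j+1}\hat B_j\hat R_j\hat R_{j+1}+\mathbb 1-\hat R_j\big]\le\max\Big\{2,\frac{4\mu+1}\gamma\Big\}\,\hat H'.$$
The operator $\hat D$ commutes with every $\hat R_j$. It is at least 1 on the orthogonal complement of $\operatorname{im}\hat W$, and $\hat W^\dagger\hat D\hat W=\hat W^\dagger\hat H'\hat W\ge\kappa\hat H$. So $\hat D$ has kernel $\hat W\ker\hat H$ and $\Delta(\hat D)\ge\kappa\min\{\Delta(\hat H),1\}$. Equation (5) follows. ∎

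Given a set $\mathcal G$ of two-site projectors, a *$\mathcal G$-chain* is a Hamiltonian in which each bond carries the sum of a subset of $\mathcal G$.

**Proposition 3.** *There is a finite set $\mathcal F$ of exact projectors on two sites of 31 qubits with the following property. For every finite set $\mathcal G$ of exact projectors on two sites of 32 qubits, there are $b=2^s\ge128$ and $0<c\le1$ such that each $\mathcal G$-chain $\hat H$ on $n\ge2$ sites determines an $\mathcal F$-chain $\hat H'$ on $bn$ sites and an isometry $\hat W$ with:*

*(a) Equation (5) holds.*

*(b) Let $\pi(y)$ be the integer in $[1,n-1]$ nearest to $y/b$, with ties rounded down. The term on bond $y$ of $\hat H'$ is a fixed function of $y-b\,\pi(y)$, of whether $\pi(y)$ is the first or last bond, and of the term on bond $\pi(y)$ of $\hat H$.*

*(c) For every $\chi\ge2^{16b}$, the isometry $\hat W$ is realized by $s$ MERA layers, with the sites embedded as subspaces of $\mathbb C^\chi$.*

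It is essential that $\mathcal F$ does not depend on $\mathcal G$.

*Proof.* We apply Lemma 2 twice.

In the first stage, each site is a block of $r=32$ qubits. We take $p=2$, $p'=2^7$, $\ell=64$, and $u=32$, with empty lists $\mathcal P_j$. Each site becomes a copy of one fixed conveyor. The projectors on bond $j$ turn into projectors on a window of 64 sites, made of the right half of conveyor $j$ and the left half of conveyor $j+1$. These windows are disjoint. All other terms are nearest-neighbor terms of the fixed conveyor.

In the second stage, the blocks are these windows and the two half windows at the ends of the chain. We take $p=2^7$, $p'=2^{31}$, and $u=1$. The list $\mathcal P_j$ contains all terms within a window. The list $\mathcal Q_j$ contains the terms on the middle bond of the fixed conveyor, and it does not depend on $\mathcal G$. Only finitely many lists $\mathcal P_j$ occur. So there is a power of two $b\ge128$ such that $\ell=b$ suffices for all windows and $\ell=b/2$ for the half windows.

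The resulting terms come from the finite set in Lemma 1(a) or are images of the fixed list $\mathcal Q_j$ under Eq. (4). Together they define $\mathcal F$, and (a) follows. The conveyor for bond $j$ occupies the sites $(j-\frac12)b<y\le(j+\frac12)b$, which gives (b).

For (c), let $\hat V_j$ be the first-stage isometry, with its two halves placed on the MERA sites $2j-1$ and $2j$. Let $\hat U_j$ be the second-stage isometry for window $j$, with the two halves of its output placed on sites $2j$ and $2j+1$. The isometries for the half windows are absorbed into $\hat V_1$ and $\hat V_n$. Each MERA site now holds $b/2$ new sites. The remaining $s-1$ layers split these groups in halves and have trivial disentanglers. Every register fits into $\mathbb C^\chi$, and maps defined on the occupied subspaces extend to isometries and unitaries on the full spaces. ∎

## VI. Mirror tests and qubit tracks

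A *mirror instance* asks for a string $x\in\Sigma^n$ subject to two kinds of conditions:

- *Pair conditions* require $(x_j,x_{j+1})\in\mathcal A_j$ for given sets $\mathcal A_j\subset\Sigma^2$.
- A *mirror test* specifies positions $j_1<\dots<j_{2k}$ and functions $f_t:\Sigma\to\{0,1\}$. It requires the bits $w_t=f_t(x_{j_t})$ to form a palindrome.

The tests are divided into $K$ groups. Within a group, the intervals $[j_1,j_{2k}]$ are disjoint.

**Lemma 4.** *There is a fixed alphabet $\Sigma$ such that every language in $\mathsf{NSC}^2$ reduces in logarithmic space to the solvability of mirror instances with $k\le K=O(\log n)$ and $n+1$ a power of two.*

*Proof.* Consider the triples $(\mathcal M,z,1^t)$ for which the nondeterministic machine $\mathcal M$, with a binary work tape, accepts $z$ within $t$ steps and $\log^2t$ cells. This language is complete for $\mathsf{NSC}^2$. So it suffices to treat one fixed machine.

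On inputs of length $m$, we may assume that it has one work tape of $k^2$ cells with $k=O(\log m)$ and runs for a fixed polynomial number of steps, at least $m$. By recording the input position on the work tape, it can read its input in repeated sweeps on a schedule that is independent of the computation. The input then only determines which transition table applies at each step.

Write the computation as a Cook–Levin tableau with $\beta=O(1)$ bits per entry. For each step $t$, the string $x$ has a segment of $k^2$ letters. They are the $2\times3$ windows of rows $t-1$ and $t$, one centered on each column. Pair conditions enforce that the windows are valid for step $t$ and agree where they overlap. They also enforce the initial row and acceptance.

It remains to require that consecutive segments agree on their common row. List the columns from left to right for odd $t$ and from right to left for even $t$. Split the columns into $k$ runs of length $k$. For each $t$, run, and bit position, the required agreement is a mirror test. Grouping the tests by run, bit position, and parity of $t$ gives $K=2\beta k$ groups with disjoint intervals. Finally, pad $x$ with a fixed letter. ∎

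We implement a test by rotating a qubit with the exact gates $\hat A_0=\hat g_H\hat g_T$ and $\hat A_1=\hat g_T^2\hat g_H\hat g_T$. The parity argument below is known from the normal form of Matsumoto and Amano [22].

**Lemma 5.** *For $w\in\{0,1\}^k$, let $|v_w\rangle=\hat A_{w_k}\cdots\hat A_{w_1}|+\rangle$. If $w\ne w'$, then $1-|\langle v_w|v_{w'}\rangle|^2\ge4^{-k-2}$.*

*Proof.* Rescale the Bloch vector by $\sqrt2$ after each gate. Starting from $(1,0,0)$, it evolves by
$$\hat A_0:(X,Y,Z)\mapsto(\sqrt2Z,\,-X-Y,\,X-Y),\qquad\hat A_1:(X,Y,Z)\mapsto(X+Y,\,\sqrt2Z,\,X-Y).$$
Its entries stay in $\mathbb Z[\sqrt2]$. Modulo $\sqrt2$, the relation $X+Y\equiv1$ is preserved. The vector is congruent to $(0,1,1)$ after $\hat A_0$ and to $(1,0,1)$ after $\hat A_1$. So it determines the last letter of $w$ and, by induction, all of $w$.

The rescaled vectors for $w$ and $w'$ therefore differ in some entry by a nonzero $\xi\in\mathbb Z[\sqrt2]$. Both have squared length $2^k$, and so do their conjugates under $\sqrt2\mapsto-\sqrt2$. The conjugate of $\xi$ thus obeys $|\bar\xi|\le2^{k/2+1}$, and $|\xi\bar\xi|\ge1$ gives $|\xi|\ge2^{-k/2-1}$. The unit Bloch vectors are hence at least $2^{-k-1}$ apart. The quantity to be bounded is one quarter of their squared distance. ∎

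Now take $N$ qubits with $2k$ marked bonds and bits $w_1,\dots,w_{2k}$. On the $t$-th marked bond, set $\hat g_y=\hat A_{w_t}$ for $t\le k$ and $\hat g_y=\hat A^\dagger_{w_t}$ for $t>k$. On all other bonds, set $\hat g_y=\mathbb 1$. Let $\hat Q_y$ project onto $(\mathbb 1\otimes\hat g_y)(|01\rangle-|10\rangle)/\sqrt2$, and define
$$\hat F=|-\rangle\langle-|_1+\sum_{y=1}^{N-1}\hat Q_y+|-\rangle\langle-|_N.\tag{6}$$

**Lemma 6.** *If $w$ is a palindrome, $\ker\hat F$ is spanned by one product state. Otherwise, $\ker\hat F=\{0\}$. In both cases, $\Delta(\hat F)\ge4^{-k}/(128N^2)$.*

*Proof.* Let $|\varphi_1\rangle=|+\rangle$ and $|\varphi_{y+1}\rangle=\hat g_y|\varphi_y\rangle$, and let $\hat P_y=\mathbb 1-|\varphi_y\rangle\langle\varphi_y|$ act on qubit $y$. The unitary $\mathbb 1-2\hat Q_y=(\mathbb 1\otimes\hat g_y)\,\mathrm{SWAP}\,(\mathbb 1\otimes\hat g_y^\dagger)$ conjugates $\hat P_y$ into $\hat P_{y+1}$. Hence, $\|\hat P_{y+1}\psi\|\le\|\hat P_y\psi\|+2\|\hat Q_y\psi\|$ for every $\psi$. Iteration and the Cauchy–Schwarz inequality give
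$$\hat P_y\le4N\big(\hat F-|-\rangle\langle-|_N\big)\quad\text{for all }y.\tag{7}$$

If $w$ is a palindrome, then $|\varphi_N\rangle=|+\rangle$ and $|\varphi\rangle=\bigotimes_y|\varphi_y\rangle$ has zero energy. Also, $\mathbb 1-|\varphi\rangle\langle\varphi|\le\sum_y\hat P_y\le4N^2\hat F$.

Otherwise, $\langle+|\varphi_N\rangle$ is the overlap in Lemma 5 for the distinct words $(w_{2k},\dots,w_{k+1})$ and $(w_1,\dots,w_k)$. Then Eq. (7) yields
$$4N\hat F\ge\hat P_N+|-\rangle\langle-|_N\ge1-|\langle+|\varphi_N\rangle|\ge4^{-k-2}/2.\qquad∎$$

## VII. Hard Hamiltonians

*Proof of Theorem 2.* View a site of 32 qubits as 31 qubits and one track qubit. Let $\mathcal G$ contain:

- the projectors of $\mathcal F$ on the 31-qubit factors;
- the finitely many projectors occurring in Eq. (6), on the track qubits;
- the projector $\mathbb 1-|\Phi\rangle\langle\Phi|$ on two track qubits, for $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$, which is used in Sec. VIII;
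- the projector $\hat P_0$ onto the complement of the all-zero state of two sites.

Proposition 3 now fixes universal constants $b=2^s$ and $c$.

*Stacking the tracks.* Take a mirror instance from Lemma 4, and fix a string $x\in\Sigma^n$ for the moment. Let $\hat H_0$ be the chain of $n+1$ sites with $\hat P_0$ on every bond. Its kernel is spanned by the all-zero state, and $\Delta(\hat H_0)\ge1$. For $i=1,\dots,K$, define a $\mathcal G$-chain on $(n+1)b^i$ sites by
$$\hat H_i(x)=\hat H_{i-1}(x)'\otimes\mathbb 1+\mathbb 1\otimes\hat F_i(x).\tag{8}$$

The track Hamiltonian $\hat F_i(x)$ contains one copy of Eq. (6) for each test in group $i$. This copy occupies the qubits from $j_1b^i$ to $j_{2k}b^i+1$. Its marked bonds are $j_tb^i$, with bits $w_t=f_t(x_{j_t})$. Different copies do not overlap. Every other track qubit gets the term $|-\rangle\langle-|$.

Let $L_0=(n+1)b^K$, which is polynomial in $n$. The two summands in Eq. (8) act on different tensor factors. By Eq. (5), Lemma 6, and induction,
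$$\Delta\big(\hat H_K(x)\big)\ge\frac{c^K4^{-k}}{128L_0^2}\ge L_0^{-a'}.\tag{9}$$
The exponent $a'$ is universal because $k\le K\le\log_bL_0$. The same induction shows that $\ker\hat H_K(x)$ is one-dimensional if $x$ passes all mirror tests, and trivial otherwise.

In the first case, the kernel vector arises from a product state by $K$ applications of the isometries of Proposition 3. After each application, the track qubits are appended in a product state. This can be absorbed into the last layer of isometries, as the last disentanglers are trivial. So the kernel vector is a MERA with $sK$ layers.

*Storing the string.* Let $j(y)=\pi^K(y)$ be the ancestor of bond $y$ in the initial chain, and set $j(L_0)=n$. This function is nondecreasing and takes all values $1,\dots,n$. By Proposition 3(b) and $\pi^i(jb^i)=j$, the term on bond $y$ of $\hat H_K(x)$ depends on $x$ only through $x_{j(y)}$. Call it $\hat h_y(x_{j(y)})$.

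Add a register $\mathbb C^\Sigma$ to each site, with basis states $|\sigma_y\rangle$, and place on bond $y$ the term
$$\sum_{\sigma\in\Sigma}|\sigma\rangle\langle\sigma|_y\otimes\hat h_y(\sigma)+\hat Z_y.\tag{10}$$
If $j(y)=j(y+1)$, then $\hat Z_y$ projects onto $\sigma_y\ne\sigma_{y+1}$. Otherwise, it projects onto $(\sigma_y,\sigma_{y+1})\notin\mathcal A_{j(y)}$.

The resulting Hamiltonian is block diagonal in the new registers. A block that violates some $\hat Z_y$ has energy at least 1. Every other block equals $\hat H_K(x)$ for a string $x$ that obeys the pair conditions, and every such string occurs. Thus, Eq. (9) still holds, and the kernel is spanned by one MERA for each solution of the mirror instance. The new registers are in a product state and are again absorbed into the last layer.

Take $\chi_0=2^{16b}|\Sigma|$. For $\chi\ge\chi_0$, embed each site into $\mathbb C^\chi$ and penalize the unused states by a projector. The bond terms come from a finite set, so division by a universal constant gives $\|\hat h_y\|\le1$. The term on bond $y$ is computable in logarithmic space: follow its $K$ ancestors from the top down and store only the current term for each $\sigma$.

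*Amplification.* Concatenate $R$ uncoupled copies, where $R$ is a power of two and $L=RL_0$. For no-instances, the energy is at least a constant times $RL_0^{-a'}$. This exceeds $L^{1-\delta}$ for a suitable $R$ polynomial in $L_0$. For yes-instances, the gap is unchanged. Products of the MERA ground states are MERA with identity disentanglers at the junctions. Trivial top layers raise the depth to $\log_2L$.

Together with Theorem 1, the choices $\delta=1/2$ and $\alpha=1/2$ give completeness. Rounding the matrix elements to $O(\log L)$ digits does not affect the decision. ∎

Since only finitely many bond terms occur, the two-site couplings can also be made translation invariant. Add a label register to each site, let the label select the term on the bond to its right, and fix the label by a single-site projector. This increases $\chi_0$ by a constant factor. The instance is then encoded entirely in local fields.

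## VIII. Exact MERA ground states

Exact hierarchical networks are known for the Motzkin chain [23], but Ref. [24] notes the lack of an exactly solvable ground state that is a MERA. Proposition 3 provides one with couplings that follow a substitution rule.

**Theorem 3.** *There are a constant $\chi$ and frustration-free nearest-neighbor chains of lengths $L=2b^K$, with terms from a fixed finite set, that have the following properties. The ground state is unique and is exactly a MERA with bond dimension $\chi$. The gap is at least $L^{-O(1)}$, and the half-chain entanglement entropy is $S=\Theta(\log L)$.*

*Proof.* Use the recursion (8), starting from two sites. Let $\hat F_i$ contain $\mathbb 1-|\Phi\rangle\langle\Phi|$ on every even bond and $|-\rangle\langle-|$ on the two end qubits. The Bell pairs are created by the last disentanglers of each step. Uniqueness, the MERA form, and $\Delta\ge c^K$ follow as before. Cutting $O(1)$ edges per layer separates the two halves, so $S=O(\log L)$.

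For the lower bound, consider the Bell pair on the middle bond $(m,m+1)$ of chain $i$, for $1\le i<K$. Apply the first stage of the next step. On the left half of conveyor $m$, measure whether it is in its first configuration and, if so, the track qubit in the computational basis. On the right half of conveyor $m+1$, do the same for the last configuration.

Each of the two configurations occurs independently with probability $1/M$, whatever the state of the cells. If both occur, the two bits are equal and uniformly random. The outcomes thus have mutual information $1/M^2$ bits. They are independent of the outcomes for smaller $i$, because the Bell pair is new.

After the second stage, the measured registers are encoded at distances between $b/2$ and $3b/2$ from the middle. All later steps spread them by less than one site of chain $i+1$ on either side. So the measurements can be carried out on the physical chain, within its left and right halves respectively, and on disjoint regions for different $i$. The quantum mutual information $2S$ bounds the classical one, giving $2S\ge(K-1)/M^2$. ∎

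## IX. Discussion

The three classes of isometric TNS treated in Ref. [1] differ in their optimization complexity. At fixed bond dimension, MPS and TTNS can be optimized in polynomial time, whereas MERA require time $L^{\Theta(\log L)}$ under ETH. A weaker conclusion needs only $\mathsf{NSC}^2\not\subset\mathsf{BQP}$: no variational quantum algorithm then optimizes MERA in polynomial time on all chains. Such an algorithm would, for example, detect cliques of size $3\log_2m$ in $m$-vertex graphs, and hence planted cliques.

The obstruction is not caused by small Haar-averaged gradients. The Haar variance of a gradient is a nonnegative quadratic form in $\hat H$ that is invariant under single-site unitaries. By Schur's lemma, it is a weighted sum of the squared norms of the traceless one-site and two-site components of $\hat H$. We can make the two-site component nonzero on every bond by adding an idle qubit per site with terms $\mathbb 1-|00\rangle\langle00|$. Up to a constant factor, the variances are then at least those of a translation-invariant chain with a purely two-site interaction, the type of model analyzed in Refs. [1,2].

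Our results concern the worst case and have two limitations. The constant $\chi_0$ is very large, and we have not tried to reduce it. Also, the hard Hamiltonians contain site-dependent fields. The complexity for small $\chi$, and for heterogeneous MERA with fully translation-invariant Hamiltonians, remains open.

The theorems also show where a polynomial-time guarantee can come from. Neither exact representability, nor frustration-freeness, nor an inverse-polynomial gap is sufficient. A constant gap is sufficient for finding unique ground states [25]. Homogeneity is sufficient as well. For a translation-invariant ring and a MERA with identical tensors within each layer, the site-averaged three-site density operator obeys a closed recursion from layer to layer [4]. The rounding argument of Sec. III then gives a polynomial algorithm at fixed $\chi$. The homogeneous states suggested in Ref. [1] as initializations can thus be optimized globally in polynomial time.
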